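# Does High Confidence Inflate the Stability Term of SGD? A Generalization Bound with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-probability generalization bounds for stochastic gradient descent (SGD) contain a sampling term and a stability term, and both grow with the confidence level. We prove that, for a convex, Lipschitz, smooth and bounded loss, the stability term does not depend on the confidence to leading order. Let $\beta$ be the squared Lipschitz constant times the total learning rate per example, and let $H$ be Hoeffding's bound for one fixed model. For standard annealing schedules, the last iterate has generalization error at most $(1+o(1))(\beta^{2/3}+H^{2/3})^{3/2}$, down to failure probabilities $\exp(-N^{\Omega(1)})$ with $N$ examples. This improves the main theorem of Akbari et al. (2021), and it removes the factor $\log(1/\delta)$ from the best bound that uniform stability can give. A lower bound of $(1-o(1))(\beta+H)$ shows that the coefficients of both terms are optimal. We also prove that some restriction on the confidence is necessary.

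## 1. Introduction

A learning system, such as a facial age estimator, is usually trained once and then applied to unseen data. A useful guarantee should therefore hold for that single run, and it should show which properties of the loss function matter.

Suppose that SGD takes $T$ steps with learning rates $\lambda_t$ on $N$ examples, using a convex, smooth, $\gamma$-Lipschitz loss with values in $[0,L]$. Put

$$\Lambda=\sum_{t=1}^T\lambda_t,\qquad \beta=\frac{\gamma^2\Lambda}{N},\qquad H=L\sqrt{\frac{\log(2/\delta)}{2N}}.$$

Theorem 5 of Akbari et al. (2021) bounds the generalization error, with probability $1-\delta$, by

$$H+2\gamma^2\Lambda\left(2\sqrt{\frac{\log(2/\delta)}{T}}+\sqrt{\frac{2\log(2/\delta)}{N}}+\frac1N\right).\tag{1}$$

The stability term in (1) exceeds $\beta\sqrt{N\log(1/\delta)}$. Recent results on uniform stability reduce it, at best, to order $\beta\log(1/\delta)$. That order cannot be improved for general stable algorithms.

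We show that the same SGD run satisfies the bound

$$\big(\beta^{2/3}+H^{2/3}\big)^{3/2}+\text{remainder}.\tag{2}$$

The remainder is explicit and does not depend on the dimension. For a fixed loss and the usual schedules, it is smaller than the leading term by a power of $N$. When $\beta$ dominates $H$, the bound is $(1+o(1))\beta$, which is half of the classical bound *in expectation*.

Our second contribution consists of two lower bounds. The first shows that the leading term of (2) is asymptotically exact whenever either term dominates, and is within a factor $\sqrt2$ of optimal otherwise. The second shows that the remainder cannot be dropped at extreme confidence levels.

## 2. Related Work

Bousquet and Elisseeff (2002) derived exponential generalization bounds from uniform stability. Hardt et al. (2016) proved that SGD is stable and has expected generalization error at most $2\beta$. Nikolakakis et al. (2023) gave lower bounds of the same order.

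Feldman and Vondrák (2019) and Bousquet et al. (2020) replaced the factor $\sqrt N$ in the high-probability bound by logarithms. Nguyen-Cung and Nguyen (2026a) removed the last factor $\log N$, and their later paper (2026b) allows unequal sensitivities. To our knowledge, this is the strongest earlier bound under our hypotheses, and we use it as a preliminary estimate. Its factor $\log(1/\delta)$ is necessary for general stable algorithms with bounded loss (Dewasurendra, 2026; Nguyen-Cung & Nguyen, 2026b).

Our proof borrows several known techniques:

- Gaussian PAC-Bayes arguments for linear statistics (Catoni & Giulini, 2017), with priors built from part of the sample (Ambroladze et al., 2006; Negrea et al., 2019). Rivasplata et al. (2018) combined Gaussian posteriors with stability.
- Comparison with a population trajectory (Amir et al., 2022).
- Moving comparators for the last iterate (Zamani & Glineur, 2023; Liu & Zhou, 2024).
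- Dyadic blocks (Bousquet et al., 2020) and the self-bounding property of smooth losses (Srebro et al., 2010).

The additional ingredient is a form of stability under random deletion which holds for *every* training set, and so costs nothing in confidence. It controls the affine part of the loss. We then show that the non-affine part contributes only to the remainder.

## 3. Problem Formulation

The parameters lie in a closed convex set $\Omega\subseteq\mathbb R^d$ with Euclidean projection $\Pi$. For every example $z$, the loss $\ell(\cdot;z)$ is convex and $\eta$-smooth on $\mathbb R^d$. On $\Omega$ it satisfies $\|\nabla\ell\|\le\gamma$ and $0\le\ell\le L$.

The sample $\mathcal S=(z_1,\dots,z_N)$ is i.i.d. The indices $\mathcal R=(r_1,\dots,r_T)$ are i.i.d. uniform on $[N]$ and independent of $\mathcal S$. From a fixed $\theta_0\in\Omega$, SGD computes

$$\theta_t=\Pi\big(\theta_{t-1}-\lambda_t\nabla\ell(\theta_{t-1};z_{r_t})\big),\qquad 2/\eta\ge\lambda_1\ge\dots\ge\lambda_T>0.$$

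Akbari et al. phrase convexity, Lipschitzness and smoothness in terms of the model's output. The stability estimate behind (1) needs them in the parameters, together with $\lambda_t\le2/\eta$, and we read the hypotheses that way. Conditions on the output alone cannot suffice, because rescaling the parameters changes $\Lambda$ without changing any prediction.

## 4. Preliminaries

**Definition 1 (Generalization Error).** Let $R_{\rm true}(\theta)=\mathbb E_z\ell(\theta;z)$ and $R_{\rm emp}(\theta)=\frac1N\sum_i\ell(\theta;z_i)$. The generalization error is $E(\mathcal S,\mathcal R)=R_{\rm true}(\theta_T)-R_{\rm emp}(\theta_T)$.

For a function $f$ of $z$, write $\tilde f=\mathbb E_zf-f$ and $\operatorname{gap}(f)=\frac1N\sum_i\tilde f(z_i)$. Fix $\delta\in(0,1)$ and set

$$V=\sum_t\lambda_t^2,\qquad q=\log\frac{eNT}{\delta},\qquad \nu=\Big(\frac1N+\frac V{\Lambda^2}\Big)\Big(1+\frac{\gamma^2\Lambda}{L}\Big),$$

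$$\varepsilon=q^3\Big(1+\frac{\eta L}{\gamma^2}\Big)^{1/2}\nu^{1/4}.\tag{3}$$

Replacing $\ell$ by $\ell/\gamma$ and $\lambda_t$ by $\gamma\lambda_t$ preserves the iterates, $\nu$ and $\varepsilon$. **We therefore take $\gamma=1$ in the lemmas and in Theorems 1–3.** With $\rho^2=\Lambda^2/N+V$, we then have

$$\frac1N\le\frac{\rho^2}{\Lambda^2}\le\nu,\qquad \max\Big\{\frac\rho{\sqrt N},\frac V\Lambda\Big\}\le\frac{\rho^2}\Lambda\le L\nu.\tag{4}$$

The letter $C$ denotes absolute constants. We call an estimate *likely* if, for each fixed $A$, it fails with probability at most $e^{-Aq}$ once its constants are chosen large enough in terms of $A$. Any $O(N)$ likely estimates hold together with probability $1-\delta/2$, with absolute constants.

Let $c_i=\sum_{t:r_t=i}\lambda_t$ be the total learning rate spent on example $i$, so that $\sum_ic_i=\Lambda$. We have $\mathbb E\|c\|^2\le\rho^2$, and changing $r_t$ moves $c$ by at most $2\lambda_t$. By McDiarmid's inequality, it is likely that

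$$\|c\|\le C\rho\sqrt q.\tag{5}$$

**Lemma 1** (Hardt et al., 2016)**.** *Each SGD update is nonexpansive and moves a point of $\Omega$ by at most $\lambda_t$. Hence replacing $z_i$ changes any iterate by at most $2c_i$, and replacing $r_t$ changes it by at most $2\lambda_t$.*

**Lemma 2** (from Nguyen-Cung & Nguyen, 2026b)**.** *Fix $\mathcal R$, $a\in\mathbb R^N$ and $u\ge2$. With probability at least $1-e^{-u}$,*

$$\Big|\sum_ia_i\tilde\ell(\theta_T;z_i)\Big|\le C\|a\|\big(\|c\|u+L\sqrt u\big).$$

**Lemma 3** (Delyon, 2009)**.** *If $X$ is centered and square integrable, then $\mathbb E\exp(X-X^2/6-\mathbb EX^2/3)\le1$.*

Lemma 3 follows from the inequality $e^{x-x^2/6}\le1+x+x^2/3$.

## 5. Loss Functions

One example covered by our hypotheses is the KL loss of label distribution learning, for a softmax layer trained on fixed bounded features with weights in a ball. We make no claim about non-convex training of a whole network.

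### Loss Function Properties

Given a reference point $\theta^\circ\in\Omega$, let $g(z)=\nabla\ell(\theta^\circ;z)$ and split the loss as

$$\ell=h+\psi,\qquad h(\theta;z)=\ell(\theta^\circ;z)+\langle g(z),\theta-\theta^\circ\rangle.$$

We call $h$ the *affine part* and $\psi$ the *curved part*, and we write $\Psi(\theta)=\mathbb E_z\psi(\theta;z)$.

**Lemma 4.** *For $\theta,\theta'\in\Omega$, we have $0\le\psi(\theta;z)\le2\|\theta-\theta^\circ\|$ and*

$$|\psi(\theta;z)-\psi(\theta';z)|^2\le2\eta\|\theta-\theta'\|^2\big(\psi(\theta;z)+\psi(\theta';z)\big).\tag{6}$$

*Proof.* The first claim follows from convexity and Lipschitzness. As $\psi$ is nonnegative and $\eta$-smooth on $\mathbb R^d$, we have $\|\nabla\psi\|^2\le2\eta\psi$. If $\psi(\theta;z)\ge\psi(\theta';z)$, convexity bounds their difference by $\|\nabla\psi(\theta;z)\|\|\theta-\theta'\|$. The other case is symmetric. ∎

The remaining proofs are in the supplementary material.

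## 6. Stability and Generalization Error Bound

Uniform stability concerns a change in one example. We consider the deletion of many random examples, allowing the remaining ones to compensate.

**Definition 2 (Deletion Stability).** A deterministic algorithm $\mathcal S\mapsto\hat\theta$ is *deletion stable with weights* $c\in[0,\infty)^N$ if the following holds for every $s>0$. For each $B\subseteq[N]$ there is a point $\theta^B$, depending on the sample only through $(z_i)_{i\notin B}$, such that

$$\mathbb E_B\|\theta^B-\hat\theta\|^2\le s\sum_ic_i\quad\text{for every }\mathcal S.$$

Here $B$ contains each $i$ independently with probability $s/(s+c_i)$.

For a probability vector $\pi$ and a scalar or vector function $f$, define the seminorm

$$|f|_\pi^2=\tfrac13\sum_i\pi_i\|\tilde f(z_i)\|^2+\tfrac23\,\mathbb E_z\|\tilde f(z)\|^2.$$

**Theorem 1.** *Let $\hat\theta$ be deletion stable with weights summing to $\Lambda=N\beta$, and let $\theta^\circ$ be deterministic. Fix $s,m,G,p>0$, and put $\pi_i=(s+c_i)/(Ns+\Lambda)$. With probability at least $1-e^{-p}$, the conditions $|h(\hat\theta;\cdot)|_\pi\le m$ and $|g|_\pi\le G$ imply*

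$$\operatorname{gap}\big(h(\hat\theta;\cdot)\big)\le\sqrt{1+\beta/s}\,\Big(m\sqrt{2p/N}+G\sqrt{s\beta}\Big).$$

The next two theorems show that this applies to SGD and that the curved part is of lower order.

**Theorem 2.** *For every fixed $\mathcal R$, the map $\mathcal S\mapsto\theta_T$ is deletion stable with weights $c_i=\sum_{t:r_t=i}\lambda_t$.*

**Theorem 3.** *Suppose that $\varepsilon\le q^{3/2}$. There is a deterministic $\theta^\circ\in\Omega$ for which the following estimates are likely:*

$$\|\theta_T-\theta^\circ\|\le C\rho\sqrt q,\qquad\Psi(\theta_T)\le CL\sqrt{\nu q},\qquad\big|\operatorname{gap}(\psi(\theta_T;\cdot))\big|\le\frac{C\varepsilon\rho}{\sqrt N}.$$

Together these give our main result, which we state for general $\gamma$.

**Theorem 4.** *There is an absolute constant $C$ such that, in the setting of Section 3 and for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathcal S$ and $\mathcal R$,*

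$$E(\mathcal S,\mathcal R)\le\big(\beta^{2/3}+H^{2/3}\big)^{3/2}+C\varepsilon\Big(\beta+H+\gamma^2\sqrt{V/N}\Big),\tag{7}$$

*where $\varepsilon$ is defined in (3).*

**Remark.** The leading term is at most $\sqrt2(\beta+H)$. The three attributes of the loss have separate roles in (7). The Lipschitz constant determines $\beta$, which contains no $\delta$. The range $L$ determines the price of confidence. The smoothness affects only the remainder.

**Corollary 1.** *Fix $\gamma,\eta,L$, exponents $a,b\in(0,1)$ and $\lambda_0\in(0,2/\eta]$. Use $\lambda_t=\lambda_0t^{-a}$ or $\lambda_t=\lambda_0T^{-a}$, with $T\ge N$ and $\Lambda\le N^{1-b}$. There is $\kappa=\kappa(a,b)>0$ such that, for every $\delta\ge\exp(-N^\kappa)$, with probability at least $1-\delta$,*

$$E(\mathcal S,\mathcal R)\le\big(1+O(N^{-\kappa})\big)\big(\beta^{2/3}+H^{2/3}\big)^{3/2}.$$

For example, take $\lambda_t=\lambda_0/\sqrt t$ and $T=N^{3/2}$, so that $\beta\asymp N^{-1/4}$. Then (1) is vacuous, and uniform stability gives order $\beta\log(1/\delta)$. Corollary 1 gives $(1+o(1))\beta$ for all $\log(1/\delta)$ up to a fixed power of $N$.

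## 7. Evaluation of the Bound

Since (7) is a worst-case statement, we evaluate it by lower bounds rather than experiments.

### 7.1. The Leading Term

**Theorem 5.** *For any $\gamma,L,N$ and any schedule with $\nu\le1/9$, there is a problem with an affine loss such that, on an event of probability at least $1/2$ determined by $\mathcal R$,*

$$E(\mathcal S,\mathcal R)\ge(1-3\sqrt\nu)\beta+(1-\sqrt\nu)L\Big(\frac12-\frac XN\Big),$$

*where $X\sim\mathrm{Bin}(N,1/2)$ is independent of $\mathcal R$. Consequently, if $\nu\to0$, $\delta\to0$ and $\log(1/\delta)=o(N)$, then $E(\mathcal S,\mathcal R)\ge(1-o(1))(\beta+H)$ with probability greater than $\delta$.*

Thus neither $\beta$ nor $H$ can be multiplied by a constant smaller than one in Corollary 1.

### 7.2. The Effect of the Confidence Level

**Theorem 6.** *Use a constant learning rate with $T\ge CN\log N$ and $b:=\Lambda/N\le1$. For every integer $1\le k\le\min\{N/2,b^{-2}\}$, there is a problem with $\gamma=2$, $\eta=1$ and $L=3$ such that*

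$$\Pr\big\{E(\mathcal S,\mathcal R)\ge b^2k/64\big\}\ge N^{-k}/32.$$

Take $N^{3/4}\le\Lambda=o(N)$ and $k\gg N/\Lambda$. At $\delta=N^{-k}/64$, this error is much larger than $\beta+H$. The leading term of (7) alone therefore fails once $\log(1/\delta)$ passes the order $(N/\Lambda)\log N$, so a restriction of the kind in Corollary 1 is unavoidable.

## 8. Conclusion and Future Work

For SGD on a smooth convex loss, the stability term is $\gamma^2\sum_t\lambda_t/N$ to leading order, with no confidence factor and with the best possible coefficient.

Two questions remain open. When $\beta$ and $H$ are comparable, our upper and lower bounds differ by a factor of up to $\sqrt2$. Also, we have not optimized the exponents in (3), so the gain requires large $N$, and the range of $\delta$ that we cover is narrower than Theorem 6 permits.

# Supplementary Material

We take $\gamma=1$ in Sections A–F.

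## A. Proof of Lemma 2

Theorem 1 of Nguyen-Cung and Nguyen (2026b) states the following. Let $f_1,\dots,f_N$ be integrable functions of independent variables $z_1,\dots,z_N$, with $\mathbb E[f_i\mid z_i]=0$ and $\mathbb E[f_i\mid(z_j)_{j\ne i}]=0$. Suppose that changing $z_j$, for $j\ne i$, changes $f_i$ by at most $\gamma_{ij}$. Then $\|\sum_if_i\|_{L^u}\le15u(\sum_{i\ne j}\gamma_{ij}^2)^{1/2}$ for $u\ge2$.

Let $\theta^{(i)}$ be the output when $z_i$ is replaced by an independent copy $z_i'$, and put $k_i=\mathbb E_{z_i'}\tilde\ell(\theta^{(i)};z_i)$. By Lemma 1, replacing each $\tilde\ell(\theta_T;z_i)$ by $k_i$ changes the weighted sum by at most $4\|a\|\|c\|$.

The cited theorem applies to $f_i=a_i(k_i-\mathbb E[k_i\mid z_i])$ with $\gamma_{ij}=4|a_i|c_j$. The variables $\mathbb E[k_i\mid z_i]$ are independent, centered and bounded by $L$, so their weighted sum has $L^u$ norm at most $CL\|a\|\sqrt u$. Markov's inequality completes the proof. ∎

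## B. Proof of Theorem 1

Let $a_i=1+c_i/s$. Then $\Pr(i\in B)=1/a_i$ and $\pi_i=a_i/A$, where $A=\sum_ia_i=N(1+\beta/s)$. Fix $\mu,\kappa>0$. For $w\in\mathbb R^d$ put

$$X_B(w)=\sum_{i\in B}\Big[\mu a_i\tilde h(w;z_i)-\frac{\mu^2a_i^2}2\Big(\tfrac13\tilde h(w;z_i)^2+\tfrac23\mathbb E_z\tilde h(w;z)^2\Big)\Big].$$

For fixed $B$, the point $\theta^B$ is independent of $(z_i)_{i\in B}$. Lemma 3 therefore gives

$$\mathbb E_{\mathcal S}\,\mathbb E_{w\sim\mathcal N(\theta^B,\kappa I)}e^{X_B(w)}\le1.$$

By the Donsker–Varadhan inequality,

$$U_B:=\mathbb E_{w\sim\mathcal N(\hat\theta,\kappa I)}X_B(w)-\frac{\|\hat\theta-\theta^B\|^2}{2\kappa}\le\log\mathbb E_{w\sim\mathcal N(\theta^B,\kappa I)}e^{X_B(w)}.$$

Jensen's inequality now gives $\mathbb E_{\mathcal S}\exp(\mathbb E_BU_B)\le1$. Hence $\mathbb E_BU_B\le p$ with probability at least $1-e^{-p}$.

Since $h$ is affine, under $w\sim\mathcal N(\hat\theta,\kappa I)$ the variable $\tilde h(w;z)$ has mean $\tilde h(\hat\theta;z)$ and variance $\kappa\|\tilde g(z)\|^2$. Together with deletion stability, this yields

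$$\mathbb E_BU_B\ge\mu N\operatorname{gap}(h(\hat\theta;\cdot))-\frac{\mu^2A}2\Big(|h(\hat\theta;\cdot)|_\pi^2+\kappa|g|_\pi^2\Big)-\frac{s\Lambda}{2\kappa}.$$

Under the two stated conditions, we obtain

$$N\operatorname{gap}(h(\hat\theta;\cdot))\le\frac{\mu A}2(m^2+\kappa G^2)+\frac{s\Lambda/\kappa+2p}{2\mu}.$$

The right side is deterministic, so $\mu$ and $\kappa$ may be chosen in advance to minimize it. Its minimum over $\mu$ is $[A(m^2+\kappa G^2)(s\Lambda/\kappa+2p)]^{1/2}$. The minimum of this over $\kappa$ is $\sqrt A\,(m\sqrt{2p}+G\sqrt{s\Lambda})$. Divide by $N$. ∎

## C. Proof of Theorem 2

For $\mu>0$, let

$$P_{\mu,z}(x)=\arg\min_{w\in\Omega}\big\{\mu\,\ell(w;z)+\tfrac12\|w-x\|^2\big\}.$$

This proximal map is nonexpansive for every $\mu$. For $\theta\in\Omega$ it satisfies

$$P_{\mu,z}\big(\theta+\mu\nabla\ell(\theta;z)\big)=\theta.\tag{8}$$

In particular, it moves a point of $\Omega$ by at most $\mu$.

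Define a run $\theta^B_t$ from $\theta_0$ as follows. At time $t$, let $i=r_t$. If $i\in B$, do nothing. Otherwise, apply $P_{\lambda_ts/c_i,\,z_i}$ and then the usual SGD update. Its output $\theta^B=\theta_T^B$ does not use the examples in $B$.

Fix $\mathcal S$. For a visited index $i$, put $\omega_i=1$ if $i\in B$ and $\omega_i=-s/c_i$ otherwise. Then $\mathbb E\omega_i=0$ and $\mathbb E\omega_i^2=s/c_i$. Write $d_t=\theta^B_t-\theta_t$ and $g_t=\nabla\ell(\theta_{t-1};z_i)$, and note that $g_t$ does not depend on $B$. We have

$$\|d_t\|\le\|d_{t-1}+\lambda_t\omega_ig_t\|.\tag{9}$$

For $i\in B$, this is nonexpansiveness of $\Pi$. For $i\notin B$, it follows from Lemma 1, (8) and nonexpansiveness of the proximal map.

Let $c_{i,t}=\sum_{j\le t:r_j=i}\lambda_j$. Compare two modified runs that differ only in whether $i\in B$. At a visit to $i$ at time $j$, their distance grows by at most $\lambda_j(1+s/c_i)$. At all other times they apply the same nonexpansive map. Conditioning on the other deletions, we get

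$$\mathbb E_B\big[\omega_i\langle d_{t-1},g_t\rangle\big]\le\frac s{s+c_i}\Big(1+\frac s{c_i}\Big)c_{i,t-1}=\frac s{c_i}\,c_{i,t-1}.$$

Squaring (9) therefore gives

$$\mathbb E_B\|d_t\|^2-\mathbb E_B\|d_{t-1}\|^2\le\frac s{c_i}\big(2\lambda_tc_{i,t-1}+\lambda_t^2\big)=\frac s{c_i}\big(c_{i,t}^2-c_{i,t-1}^2\big).$$

The sum over $t$ telescopes, separately for each $i$, to $s\sum_ic_i$. ∎

## D. Proof of Theorem 3

The hypothesis implies $(1+\eta L)^{1/2}\nu^{1/4}\le1$ and $\nu q^6\le1$. Write $\Lambda_t=\lambda_1+\dots+\lambda_t$.

**Step 1: the reference point.** Starting from $u_0=\theta_0$, define

$$u_t=\arg\min_{u\in\Omega}\Big\{R_{\rm true}(u)+\frac{\|u-u_{t-1}\|^2}{2\lambda_t}\Big\},\qquad v_t=\frac{u_{t-1}-u_t}{\lambda_t},\qquad\theta^\circ=u_T.$$

The optimality condition is

$$\langle\nabla R_{\rm true}(u_t)-v_t,\,w-u_t\rangle\ge0\qquad(w\in\Omega).\tag{10}$$

Thus $v_t$ is a subgradient at $u_t$ of $R_{\rm true}$ restricted to $\Omega$. Monotonicity of subgradients gives $\|v_{t+1}\|\le\|v_t\|$. The subgradient inequality gives $\lambda_t\|v_t\|^2\le R_{\rm true}(u_{t-1})-R_{\rm true}(u_t)$. Since the loss is $1$-Lipschitz and lies in $[0,L]$,

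$$\|v_t\|\le1,\qquad\|v_t\|^2\le L/\Lambda_t.\tag{11}$$

**Step 2: SGD stays near this trajectory.** Put $e_t=\theta_{t-1}-u_t$. By (10),

$$\|e_t\|^2\le\|\theta_{t-1}-u_{t-1}\|^2+2\lambda_t\langle\nabla R_{\rm true}(u_t),e_t\rangle.$$

By monotonicity of $\nabla\ell$,

$$\|\theta_t-u_t\|^2\le\|e_t\|^2-2\lambda_t\langle\nabla\ell(u_t;z_{r_t}),e_t\rangle+\lambda_t^2.$$

Add these inequalities and take expectations, first over $r_t$. Since $u_t$ is deterministic, $\mathbb E\|\nabla R_{\rm true}(u_t)-\nabla R_{\rm emp}(u_t)\|^2\le1/N$. Also $\|e_t\|\le\|\theta_{t-1}-u_{t-1}\|+\lambda_t$. Hence $M^2=\max_t\mathbb E\|\theta_t-u_t\|^2$ satisfies $M^2\le2M\Lambda/\sqrt N+3V$, which gives $M\le3\rho$.

By Lemma 1, $\|\theta_t-u_t\|$ has bounded differences $2\lambda_j$ in the indices. Its mean over the indices has bounded differences $2\Lambda/N$ in the examples. Two applications of McDiarmid's inequality show that, for each fixed $t$, it is likely that

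$$\|\theta_t-u_t\|\le C\rho\sqrt q.\tag{12}$$

The case $t=T$ is the first assertion.

**Step 3: the empirical risk of the last iterate.** Let $\tau=\frac12\Lambda\sqrt{\nu q}\le\Lambda/2$, and let $t_0$ be the first time with $\Lambda-\Lambda_{t_0}\le\tau$. Since the rates do not increase,

$$\lambda:=\lambda_{t_0}\le V/\Lambda_{t_0}\le2L\nu.$$

For $t\ge t_0$, put

$$W_t=\lambda+\Lambda-\Lambda_t,\qquad\Phi_t=\min_{w\in\Omega}\Big\{R_{\rm emp}(w)+\frac{\|w-\theta_t\|^2}{2W_t}\Big\}.$$

Then $\tau<W_{t_0}\le T\lambda$ and $W_T=\lambda$.

For $t>t_0$, let $w$ attain $\Phi_{t-1}$ and set $y_t=(\theta_{t-1}-w)/W_{t-1}$. The point $w'=w+\lambda_ty_t=\theta_{t-1}-W_ty_t$ lies on the segment from $w$ to $\theta_{t-1}$. By convexity along that segment,

$$R_{\rm emp}(w')\le R_{\rm emp}(w)+\lambda_t\langle\nabla R_{\rm emp}(\theta_{t-1}),y_t\rangle.$$

Moreover, $\|\theta_t-w'\|\le\|W_ty_t-\lambda_t\nabla\ell(\theta_{t-1};z_{r_t})\|$. Using $w'$ in the definition of $\Phi_t$ gives

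$$\Phi_t-\Phi_{t-1}\le\lambda_t\langle\xi_t,y_t\rangle-\frac{\lambda_t}2\|y_t\|^2+\frac{\lambda_t^2}{2W_t},\tag{13}$$

where $\xi_t=\nabla R_{\rm emp}(\theta_{t-1})-\nabla\ell(\theta_{t-1};z_{r_t})$.

Given $\mathcal S$ and the past, $\langle\xi_t,y_t\rangle$ is centered and lies in an interval of length $2\|y_t\|$. Since $\lambda_t\le\lambda$, Hoeffding's lemma shows that

$$\mathbb E\exp\Big(\frac1\lambda\sum_{t>t_0}\Big[\lambda_t\langle\xi_t,y_t\rangle-\frac{\lambda_t}2\|y_t\|^2\Big]\Big)\le1.$$

It is therefore likely that the first two terms of (13) sum to at most $C\lambda q$. As $W_{t-1}\le2W_t$, the third terms sum to at most $\lambda\sum_{t>t_0}\lambda_t/W_{t-1}\le\lambda\log T$.

Lipschitzness gives $R_{\rm emp}(\theta_T)\le\Phi_T+\lambda/2$. Also $\Phi_{t_0}\le R_{\rm emp}(\theta^\circ)+\|\theta_{t_0}-\theta^\circ\|^2/(2\tau)$, and $\|u_{t_0}-\theta^\circ\|\le\tau\sqrt{2L/\Lambda}$ by (11). Using (12) at $t_0$ and then (4), it is likely that

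$$R_{\rm emp}(\theta_T)-R_{\rm emp}(\theta^\circ)\le C\Big(\frac{\rho^2q}\tau+\frac{\tau L}\Lambda+\lambda q\Big)\le CL\sqrt{\nu q}.$$

Apply Lemma 2 and (5) at $\theta_T$, and Hoeffding's inequality at $\theta^\circ$. They allow us to replace $R_{\rm emp}$ by $R_{\rm true}$ at a cost of

$$C\big(\rho q^{3/2}+L\sqrt q\big)/\sqrt N\le CL\sqrt{\nu q}.$$

Finally, (10)–(12) give the second assertion:

$$\Psi(\theta_T)\le R_{\rm true}(\theta_T)-R_{\rm true}(\theta^\circ)+\|v_T\|\|\theta_T-\theta^\circ\|\le J:=CL\sqrt{\nu q}.$$

**Step 4: the gap of the curved part.** Take nested partitions $\mathcal P_0=\{[N]\},\dots,\mathcal P_K$, ending in singletons, where $K=\lceil\log_2N\rceil$ and each block has at most two children. Let $\theta^{[B]}$ be the output of SGD, with the same $\mathcal R$, after the examples in $B$ are replaced by those of an independent second sample. It has the same law as $\theta_T$. So it is likely that $\Psi(\theta^{[B]})\le J$ for all blocks.

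Given $\mathcal R$ and the examples outside $B$, the points $\theta_T$ and $\theta^{[B]}$ are i.i.d. By Lemma 1, their variance is at most $4\sum_{i\in B}c_i^2$. By McDiarmid's inequality, it is likely that for all blocks

$$\|\theta^{[B]}-\theta_T\|^2\le Cq\sum_{i\in B}c_i^2.$$

For $i\in B\in\mathcal P_l$, write $\theta_{i,l}=\theta^{[B]}$. Also set $\theta_{i,-1}=\theta^\circ$ and $\theta_{i,K+1}=\theta_T$. Define

$$Z_l=\frac1N\sum_i\tilde\psi(\theta_{i,l};z_i),\qquad Z^*=\max_l|Z_l|.$$

Then $Z_{-1}=0$, and $Z_{K+1}$ is the gap that we want. At every level,

$$\frac1N\sum_i\big[\psi(\theta_{i,l};z_i)+\Psi(\theta_{i,l})\big]\le2J+Z^*.\tag{14}$$

For a block $B\in\mathcal P_l$ with parent $B^+$, put $D_B^2=Cq\sum_{j\in B^+}c_j^2$. For the root, put $D_B^2=Cq\rho^2$. By the preceding estimates and (5), it is likely that $\|\theta_{i,l}-\theta_{i,l-1}\|\le D_B$ for $i\in B$, and that $\sum_{B\in\mathcal P_l}D_B^2\le Cq^2\rho^2$.

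The function $f_B=\psi(\theta_{i,l};\cdot)-\psi(\theta_{i,l-1};\cdot)$ is the same for all $i\in B$, and it is independent of $(z_i)_{i\in B}$. It vanishes if $D_B=0$. Otherwise, fix a deterministic $\mu>0$ and apply Lemma 3 conditionally to $\pm\mu D_B^{-2}\tilde f_B(z_i)$. It is likely that, for all blocks,

$$\Big|\sum_{i\in B}\tilde f_B(z_i)\Big|\le\frac\mu{D_B^2}\sum_{i\in B}\big(f_B(z_i)^2+\mathbb E_zf_B^2\big)+\frac{CqD_B^2}\mu.$$

Summing over the blocks of a level, and using (6) and (14), we get

$$|Z_l-Z_{l-1}|\le4\mu\eta(2J+Z^*)+\frac{Cq^3\rho^2}{\mu N}.$$

The same bound holds for $l=K+1$. There the distances are at most $D_i=2c_i$, and we use $|x|\le\mu x^2/D_i^2+D_i^2/\mu$ in place of Lemma 3.

Sum over the $K+2\le Cq$ levels, and take $\mu=x/(4\eta(K+2))$ with a deterministic $x\in(0,1/2]$. After absorbing $xZ^*$ into the left side,

$$Z^*\le4xJ+\frac{C\eta q^5\rho^2}{xN}.$$

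The best such $x$, together with (4), gives

$$Z^*\le C\frac\rho{\sqrt N}\Big(q^{5/2}\sqrt{\eta J}+q^5\eta L\nu\Big).$$

The first term in parentheses is at most $Cq^{11/4}\sqrt{\eta L}\,\nu^{1/4}\le C\varepsilon$. The second is at most $\varepsilon\cdot(1+\eta L)^{1/2}\nu^{1/4}\cdot q^2\sqrt\nu\le\varepsilon$. ∎

## E. Proofs of Theorem 4 and Corollary 1

Put $p=\log(2/\delta)$, and note that $\rho/\sqrt N\le\beta+\sqrt{V/N}$.

Suppose first that $\varepsilon>q^{3/2}$. Lemma 2 with $u=p+2$, together with (5), gives $E\le C(q^{3/2}\rho/\sqrt N+H)$ with probability $1-\delta$. This implies (7).

Now suppose that $\varepsilon\le q^{3/2}$, and take $\theta^\circ$ from Theorem 3. Choose

$$s=\beta^{1/3}H^{2/3}.$$

The vector $\pi$ in Theorem 1 depends only on $\mathcal R$. It is a convex combination of the uniform vector and $c/\Lambda$, so (5) gives $\|\pi\|\le C\sqrt q\,\rho/\Lambda$.

Conditionally on $\mathcal R$, apply Lemma 2 and the inequalities of Hoeffding and McDiarmid. Using (4) and $q\sqrt\nu\le1$, the following estimates are likely:

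$$\Big|\sum_i\pi_i\tilde\ell(\theta_T;z_i)\Big|+\Big|\sum_i\pi_i\tilde\ell(\theta^\circ;z_i)\Big|+\rho\sqrt q\,\Big\|\sum_i\pi_i\tilde g(z_i)\Big\|\le CLq\sqrt\nu,\tag{15}$$

$$\sum_i\pi_i\|\tilde g(z_i)\|^2\le\mathbb E_z\|\tilde g\|^2+Cq\sqrt\nu.$$

Since $\mathbb E_z\|\tilde g\|^2\le1$, the second estimate gives $|g|_\pi\le G:=1+Cq\sqrt\nu$.

For $x,y\in[0,L]$, we have $(x-y)^2\le L^2/4+(L-2y)(x-y)$. Apply this with $x=\ell(\theta_T;z)$ and $y=R_{\rm true}(\theta_T)$. By (15),

$$|\ell(\theta_T;\cdot)|_\pi\le\tfrac L2\big(1+Cq\sqrt\nu\big).$$

By the definition of $\psi$, (15) and Theorem 3,

$$\sum_i\pi_i\psi(\theta_T;z_i)\le\Psi(\theta_T)+CLq\sqrt\nu\le CLq\sqrt\nu.$$

Lemma 4 gives $0\le\psi(\theta_T;\cdot)\le C\rho\sqrt q$. Hence

$$|\psi(\theta_T;\cdot)|_\pi^2\le m_1^2:=C\rho Lq^{3/2}\sqrt\nu.$$

By the triangle inequality, $|h(\theta_T;\cdot)|_\pi\le m:=\frac L2(1+Cq\sqrt\nu)+m_1$.

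The numbers $m$ and $G$ are deterministic, and all the likely estimates hold together with probability $1-\delta/2$. Apply Theorems 1 and 2 conditionally on $\mathcal R$, at a further failure probability of $e^{-p}=\delta/2$. Our choice of $s$ gives

$$\sqrt{1+\beta/s}\,\big(H+\sqrt{s\beta}\big)=\big(\beta^{2/3}+H^{2/3}\big)^{3/2},\qquad(1+\beta/s)H\le2(\beta+H).$$

Also $\frac L2\sqrt{2p/N}=H$ and $2pm_1^2/N\le Cq^2\sqrt\nu\,H\rho/\sqrt N$. Therefore

$$\operatorname{gap}(h(\theta_T;\cdot))\le(1+Cq\sqrt\nu)\big(\beta^{2/3}+H^{2/3}\big)^{3/2}+Cq\nu^{1/4}\sqrt{(\beta+H)\rho/\sqrt N}.$$

Adding the bound on $\operatorname{gap}(\psi(\theta_T;\cdot))$ from Theorem 3 proves (7). ∎

For Corollary 1, both schedules satisfy $\Lambda\asymp T^{1-a}$ and $V=O(\Lambda^2/T+\log T)$. It follows that $\log T=O(\log N)$, and that $\nu=O(N^{-\sigma})$ for some $\sigma=\sigma(a,b)>0$. Since $T\ge N$, we also have $\sqrt{V/N}=O(\sqrt q\,(\beta+H))$. The remainder in (7) is thus $O(q^{7/2}N^{-\sigma/4})(\beta+H)$. Take $\kappa=\sigma/18$. ∎

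## F. Proof of Theorem 5

Let $D=L\sqrt\nu$, and take an integer $M\ge N/\sqrt\nu$. Let $\Omega=[0,D]^M$ and $\theta_0=0$. Draw $z=(j,x)$ uniformly from $[M]\times\{0,1\}$, and use the loss

$$\ell(\theta;z)=(L-D)x+D-\theta(j).$$

The coordinates of $\theta_T$ sum to at most $\Lambda$, and $\theta_T(j_i)\ge\min\{D,c_i\}\ge c_i-c_i^2/D$. With $X=\sum_ix_i$, this gives

$$E\ge(L-D)\Big(\frac12-\frac XN\Big)+\beta-\frac{\|c\|^2}{ND}-\frac\Lambda M.$$

By Markov's inequality and (4), $\|c\|^2\le2\Lambda L\nu$ with probability at least $1/2$. This proves the first claim.

The second claim follows from the binomial moderate deviation estimate $\log\Pr(X\le N/2-y\sqrt N)=-(2+o(1))y^2$, which holds when $y\to\infty$ and $y=o(\sqrt N)$. ∎

## G. Proof of Theorem 6

The construction combines a feature absent from the sample (Shalev-Shwartz et al., 2010), parameters that record the sample (as in Burla & Livni, 2026), and a rare isolated extreme feature (as in Dewasurendra, 2026).

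**The problem.** Let $p_0=\Pr(\mathrm{Bin}(N,1/2)<k)\le1/2$ and $M=\lfloor1/(2p_0)\rfloor$. Draw $z=(j,y)$ uniformly from $\mathcal Z=[N^2]\times\{0,1\}^M$. Call an $N$-element set $A\subseteq\mathcal Z$ *$v$-marked* if $y_v=0$ throughout $A$, while every other feature equals $1$ on at least $k$ points of $A$.

Write $\theta=(m,w)\in\mathbb R^{\mathcal Z}\times\mathbb R^M$ and $a^2=k/(2N)$. For each $v$-marked set $A$, put $n_A=(\mathbf 1_A/\sqrt N,-ae_v)$. Let $\theta_0=0$ and

$$\Omega=\big\{m\in[0,2b]^{\mathcal Z},\ \|w\|\le1,\ \langle n_A,\theta\rangle\le b\sqrt N/2\text{ for all marked }A\big\},$$

$$\ell(\theta;z)=2b-m_z+\tfrac12\sum_vy_vw_v^2.$$

This loss satisfies the hypotheses with $\gamma=2$, $\eta=1$ and $L=3$.

**The event.** The $j$-coordinates of the sample are distinct with probability at least $1/2$. Independently, its features satisfy the marking condition for some $v$ with probability

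$$M2^{-N}(1-p_0)^{M-1}\ge\frac{2^{-N}}{8p_0}\ge\frac{N^{-k}}8.$$

Since $T\ge CN\log N$, the maximal form of Bernstein's inequality and a union bound give, with probability at least $1/2$ over $\mathcal R$,

$$|c_{i,t}-\Lambda_t/N|\le b/4\qquad\text{for all }i,t.$$

These three events hold together with probability at least $N^{-k}/32$. Assume that they do, and let $v$ be the mark of $\mathcal S$.

**The trajectory.** We claim that

$$\theta_t=\Big(\sum_ic_{i,t}e_{z_i},\,0\Big)-\mu_tn_{\mathcal S},\qquad\mu_t=\frac{(\Lambda_t/\sqrt N-b\sqrt N/2)_+}{1+a^2}\le\frac{b\sqrt N}2.$$

At such a point, $w=a\mu_te_v$, so the quadratic term has zero gradient on every training example. The formula therefore describes SGD projected onto the single half-space with normal $n_{\mathcal S}$. By induction, it suffices to check that these points lie in $\Omega$.

We have $\|w\|\le1$ and $0\le m_z\le2b$, and $m$ is supported on $\mathcal S$. If $\mu_t>0$, then

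$$m_{z_i}\ge c_{i,t}-\Lambda_t/N+b/2\ge b/4.$$

If $A$ has mark $v$, or if $\mu_t=0$, then $\langle n_A,\theta_t\rangle\le\langle n_{\mathcal S},\theta_t\rangle$. If $A$ has another mark and $\mu_t>0$, then $|\mathcal S\setminus A|\ge k$, so

$$\langle n_A-n_{\mathcal S},\theta_t\rangle\le-\frac{kb}{4\sqrt N}+a^2\mu_t\le0.$$

This proves the claim.

**The error.** At time $T$, we have $w_v=ab\sqrt N/(2+2a^2)\ge b\sqrt k/4$. The quadratic term has empirical mean zero and population mean $w_v^2/4\ge b^2k/64$. The term $-m_z$ has a nonnegative gap, because $m$ is nonnegative and supported on $\mathcal S$. Hence $E(\mathcal S,\mathcal R)\ge b^2k/64$. ∎
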